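# A Noncentral $\chi^2$ Theory for ICM Specification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical specification statistics are asymptotically noncentral $\chi^2$, so one table gives their size, their power, and confidence limits for the degree of misspecification. They are not omnibus. Integrated Conditional Moment (ICM) statistics are omnibus, but their limit depends on an unknown spectrum and on the direction of the alternative. This paper determines how far the two properties can be combined. We construct a randomized statistic that is asymptotically $\chi^2_1(\delta+n\,\mathrm{ICM}/\tau)$, where $\delta>0$ is any fixed constant and $\tau$ is an estimable scale. The approximation is uniform over the null, local alternatives and fixed alternatives, and over kernels and covariate dimensions. The constant $\delta$ cannot be dropped: any statistic with $\chi^2_\nu$ local limits that is central under the null is blind outside $\nu$ directions. We also find the uniformly most powerful test among all tests whose local power depends only on the ICM metric. This extends the Hsu–Wald optimality of the $\chi^2$-test to infinite-dimensional problems without rotational symmetry.

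*Keywords:* specification test, omnibus, pivotal, noncentral chi-square, first-order degeneracy

*JEL classification:* C12, C21, C52

## 1 Introduction

A classical $\chi^2$-test offers more than a tabulated critical value. Under local misspecification its statistic is noncentral $\chi^2$, and the noncentrality measures the distance from the model. Power calculations and confidence limits for that distance come from the same table. The test is also uniformly most powerful among tests whose power depends only on that distance (Hsu, 1941; Wald, 1943).

Of the three main classes of specification tests, only conditional moment (CM) tests have this theory (Newey, 1985; Tauchen, 1985), and they examine finitely many directions. Smoothing tests, such as that of Zheng (1996), are consistent but miss $n^{-1/2}$ alternatives. ICM tests detect $n^{-1/2}$ alternatives in every direction (Bierens, 1982; Bierens and Ploberger, 1997; Stute, 1997). Their limit, however, is a weighted sum of noncentral $\chi^2$ variables. The weights are unknown, and the noncentralities cannot be estimated consistently.

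Jiang and Tsyawo (2022) set out to join the CM and ICM classes. They seek a $\chi^2$ statistic that is omnibus and can be read as a measure of misspecification. Their regularized Wald statistic is consistent and is $\chi^2_1$ under the null. Its noncentrality at the $n^{-1/2}$ scale involves only one direction, and they obtain power in the other directions at the rate $n^{-1/4}$. They ask whether another formulation could do better. The underlying question is whether some statistic has a $\chi^2$ law *whose noncentrality is the ICM metric itself*.

This paper answers that question with three results.

1. **Existence.** For any fixed $\delta>0$ there is an explicit statistic that is asymptotically $\chi^2_1(\delta+n\,\mathrm{ICM}/\tau)$, uniformly over all degrees of misspecification (Theorem 3.1). It needs no bootstrap, sample splitting or eigenvalue truncation. It allows estimated parameters, endogeneity and heteroskedasticity.
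2. **Impossibility.** No such statistic exists with $\delta=0$. If any statistic has $\chi^2_\nu$ limits under all local alternatives and is central under the null, then it is blind on a subspace of codimension at most $\nu$ (Theorem 3.2). The blind directions of Jiang and Tsyawo's test therefore cannot be removed by reformulating it.
3. **Optimality.** Every test whose local power depends only on the ICM metric is matched by a test based on one statistic $Y$. This statistic has a monotone likelihood ratio, so a uniformly most powerful test exists in the class (Theorem 3.3). For large enough $\delta$, our $\chi^2$ statistic is $Y$ plus an independent term.

These results have a cost. The statistics use auxiliary random numbers, and they do not dominate the bootstrap-based ICM test. Theorem 3.4 shows that a cost of this kind is unavoidable.

Several earlier methods give a tabulated *null* law. They include martingale transforms (Stute, Thies and Zhu, 1998; Khmaladze and Koul, 2004), sample splitting (Kim and Ramdas, 2024; Li and Song, 2025) and partitions (Delgado and Raiola, 2026). Under alternatives, their laws depend on the direction of departure. The same is true of kernel tests calibrated by simulation (Antoine and Lavergne, 2026; Escanciano, 2026). Inference near first-order degeneracy is studied by Schennach and Wilhelm (2017), Hudson (2023), and Bei and Navjeevan (2026), among others. To our knowledge, none of these works gives an omnibus statistic whose law depends on the alternative only through the metric.

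The construction uses the $\chi^2$ law with zero degrees of freedom (Siegel, 1979). Its scalar step is a mixture identity of the type studied by Jones and Marchand (2021). Our rank restriction resembles the existence condition for noncentral Wishart laws (Graczyk, Małecki and Mayerhofer, 2018). The use of analytic continuation to study similar tests goes back to Linnik (1968). Lou, Bresler and Pananjady (2025) construct approximate reductions from Gaussian models to other families, whereas our Gaussian reduction is exact.

Section 2 solves the Gaussian problem. Section 3 develops the test and its properties, Section 4 gives a numerical illustration, and Section 5 concludes. Proofs not given in the text are in the supplementary material.

**Notation.** A dagger marks an independent copy, $\mathbb E_n$ is the sample mean, and $\Phi$ is the standard normal distribution function. The *transform* of a variable $S\ge0$ is $\mathbb Ee^{-sS/2}$, and throughout
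$$w=\frac{s}{1+s}.$$
For $\nu,b\ge0$, the law $\chi^2_\nu(b)$ has transform $(1-w)^{\nu/2}e^{-wb/2}$. Thus $\chi^2_0(b)$ is the sum of a Poisson$(b/2)$ number of independent $\chi^2_2$ variables. The distribution function of $\chi_1^2(b)$ is
$$F(t;b)=\Phi(\sqrt t-\sqrt b)-\Phi(-\sqrt t-\sqrt b).$$

## 2 The Framework

### 2.1 ICM metrics

Let $U=U(X;\theta_o)$ be a scalar residual, where $\theta_o$ is the true or pseudo-true parameter. The hypothesis is
$$\mathbb H_o:\ \mathbb E[U\mid Z]=0\quad a.s.$$
Mean independence is the case $U(X;\theta)=X-\theta$.

Let $K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $K_Z=K(Z,\cdot)$. The ICM metric is
$$\mathrm{ICM}=\mathbb E[UU^\dagger K(Z,Z^\dagger)]=\|m\|^2,\qquad m=\mathbb E[UK_Z]\in\mathcal H.$$
We take $K$ to be omnibus, meaning that $\mathbb E[a(Z)K_Z]=0$ only if $a(Z)=0$ a.s. The Gaussian kernel is an example. When $\mathbb EU=0$, the negative Euclidean kernel is covered by using $1+\|z\|+\|z'\|-\|z-z'\|$, which gives the same metric.

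### 2.2 An exact $\chi^2$ representation

Estimators of $m$ are approximately Gaussian in $\mathcal H$. We therefore begin with one Gaussian observation whose covariance is known.

Let $R$ be a nonzero positive semidefinite trace-class operator with nonzero eigenvalues $1\ge r_1\ge r_2\ge\cdots$. Put $\rho_k=r_k/(1-r_k)$. For $x\in\mathcal H$, let $x_k$ be its coordinate along the $k$th eigenvector. Let $x_0$ be the norm of its projection on the null space of $R$, and set $r_0=0$. Define
$$Y(x,R)=\sum_{k\ge0}(1-r_k)\,\chi^2_0\!\left(\frac{x_k^2}{1-r_k}\right).\tag{1}$$
The terms are drawn independently, and a term with $r_k=1$ is read as $x_k^2$. The mean of $Y(x,R)$ is $\|x\|^2$. The randomization adds most noise to the coordinates whose sampling variance is smallest.

Next, fix $\delta>0$ and suppose that
$$\sum_{k\ge2}\rho_k\le\delta.\tag{2}$$
Draw, independently, a standard normal $N$, a Poisson$(\delta/2)$ count $M$, standard exponentials $E_j$, and uniforms $O_j$ on $[0,1]$. Set
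$$B=2\sum_{j=1}^{M}E_j\,\mathbf 1\Big\{\delta E_jO_j>\sum_{k\ge2}(1-e^{-\rho_kE_j})\Big\},$$
$$T(x,R)=Y(x,R)+(1-r_1)N^2+B.\tag{3}$$

**Lemma 2.1.** *Let $V\sim\mathcal N(v,R)$ for any $v\in\mathcal H$, with $V$ independent of the auxiliary randomness.*

*(a) $Y(V,R)$ has transform $\det(I-wR)^{1/2}e^{-w\|v\|^2/2}$.*

*(b) Under (2), $T(V,R)\sim\chi^2_1(\delta+\|v\|^2)$ exactly.*

*Proof.* The $k$th term of (1) has transform $e^{-u_kx_k^2/2}$, where
$$u_k=\frac{s}{1+(1-r_k)s}=\frac{w}{1-wr_k}.$$
Hence $Y(x,R)$ has transform
$$\exp\big\{-\tfrac w2\langle x,(I-wR)^{-1}x\rangle\big\}.\tag{4}$$
For $s>0$ we have $1+u_kr_k=(1-wr_k)^{-1}$. The Gaussian integral then gives
$$\mathbb Ee^{-u_kV_k^2/2}=(1+u_kr_k)^{-1/2}\exp\Big\{-\frac{u_kv_k^2}{2(1+u_kr_k)}\Big\}=(1-wr_k)^{1/2}e^{-wv_k^2/2}.$$
Multiplying over $k$ proves (a).

By (2) and Poisson thinning, $B/2$ is compound Poisson with the nonnegative Lévy density
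$$\frac{e^{-y}}2\Big[\delta-\sum_{k\ge2}\frac{1-e^{-\rho_ky}}y\Big].$$
We have $\int_0^\infty(1-e^{-sy})e^{-y}dy=w$, and Frullani's integral gives
$$\int_0^\infty(1-e^{-sy})\,e^{-y}\,\frac{1-e^{-\rho_ky}}y\,dy=-\log(1-wr_k).\tag{5}$$
So $B$ has transform $e^{-\delta w/2}\prod_{k\ge2}(1-wr_k)^{-1/2}$. The term $(1-r_1)N^2$ has transform $(1-w)^{1/2}(1-wr_1)^{-1/2}$. Multiplying these by the transform in (a) cancels the determinant and proves (b). ∎

Part (a) removes the direction of $v$ from the law, and part (b) removes the spectrum. The next lemma describes every noncentral $\chi^2$ family that can be obtained from a Gaussian mean.

**Lemma 2.2.** *Let $G\sim\mathcal N(\mu,I_d)$, let $\nu\ge0$, and let $b:\mathbb R^d\to[0,\infty)$ be any function. A randomized statistic of $G$ with law $\chi^2_\nu(b(\mu))$ for every $\mu$ exists if and only if both of the following hold:*

*(a) $b(\mu)=\delta+(\mu-\mu_0)^\top R(\mu-\mu_0)$ for some $\delta\ge0$, $\mu_0\in\mathbb R^d$ and $0\preceq R\preceq I$;*

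*(b) $A(s)=(1-w)^{\nu/2}e^{-\delta w/2}\det(I-wR)^{-1/2}$ is the transform of a nonnegative variable.*

*If $\delta=0$, condition (b) is equivalent to $\operatorname{rank}R\le\nu$. In general, it implies*
$$\sum_k\frac{r_k}{1-wr_k}\le\delta+\frac\nu{1-w},\qquad0\le w<1.\tag{6}$$

With $\delta=0$, each direction uses up a whole degree of freedom. With $\delta>0$, infinitely many directions fit, provided their weights are summable and small enough.

## 3 Test Statistic and Theoretical Properties

### 3.1 Assumptions and test statistic

The distribution of the data, the kernel and the dimension of $Z$ may all vary with $n$. The dimension of $\theta$ and the constant $C$ below are fixed. Write $\dot U(\theta)=\partial U(X;\theta)/\partial\theta$ and $\dot U=\dot U(\theta_o)$.

**Assumption 3.1.** For each $n$, the observations $(X_i,Z_i)$, $i\le n$, are iid.

**Assumption 3.2.** For $\|\theta-\theta_o\|\le1/C$, we have $\|\dot U(\theta)-\dot U\|\le L(X)\|\theta-\theta_o\|$. Moreover,
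$$\mathbb E[K(Z,Z)^2U^4]+\mathbb E[K(Z,Z)(\|\dot U\|^2+L(X)^2)]\le C.$$

**Assumption 3.3.** We have $\hat\theta-\theta_o=\mathbb E_n\ell+o_p(n^{-1/2})$, with $\mathbb E\ell=0$ and $\mathbb E\|\ell\|^4\le C$. Estimates $\hat\ell_i$ are available with $\mathbb E_n\|\hat\ell-\ell\|^2=o_p(1)$.

The estimator $\hat m=\mathbb E_n[U(X;\hat\theta)K_Z]$ has influence function
$$\xi=UK_Z-m+J\ell,\qquad J=\mathbb E[K_Z\dot U^\top].$$
Let $\Sigma=\mathbb E[\xi\otimes\xi]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\hat\xi_i$ be the sample analog of $\xi_i$, and put $\hat\Sigma=\mathbb E_n[\hat\xi\otimes\hat\xi]$.

**Assumption 3.4.** $\operatorname{tr}\Sigma\ge1/C$.

Fix $\delta>0$, and define the scale
$$\tau=\tau(\Sigma)=\inf\Big\{t>\lambda_1:\ \sum_{k\ge2}\frac{\lambda_k}{t-\lambda_k}\le\delta\Big\}.$$
Then $R=\Sigma/\tau$ satisfies (2), and
$$\max\Big\{\lambda_1,\frac{\operatorname{tr}\Sigma}{1+\delta}\Big\}\le\tau\le\lambda_1+\frac{\operatorname{tr}\Sigma}\delta.\tag{7}$$
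Also, $\tau=\lambda_1$ exactly when $\delta\ge\delta^*$, where
$$\delta^*=\sum_{k\ge2}\frac{\lambda_k}{\lambda_1-\lambda_k}\in[0,\infty].$$
With $\hat\tau=\tau(\hat\Sigma)$, the test statistic is
$$T_n=T\big(\sqrt{n/\hat\tau}\,\hat m,\ \hat\Sigma/\hat\tau\big).\tag{8}$$
We set $T_n=0$ if $\hat\Sigma=0$. Given the data, $\hat\tau(T_n-1-\delta)$ has mean $n\|\hat m\|^2-\operatorname{tr}\hat\Sigma$, which is the bias-corrected ICM statistic.

**Remark 3.1.** Everything in (8) is computed from kernel evaluations and one eigendecomposition of the Gram matrix of the $\hat\xi_i$. The proofs only require $\hat\Sigma$ to be consistent in operator norm and in trace. It can therefore be averaged over a random subsample of size $\lfloor n^{2/3}\rfloor$, which makes the total cost $O(n^2)$.

### 3.2 Asymptotic distribution

**Theorem 3.1.** *Under Assumptions 3.1–3.4, with no further restriction on $\mathrm{ICM}$,*
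$$F\big(T_n;\ \delta+n\,\mathrm{ICM}/\hat\tau\big)\overset d\to\mathrm{Uniform}[0,1].$$
*Moreover, for every fixed $t$,*
$$\mathbb P(T_n\le t)-F\big(t;\ \delta+n\,\mathrm{ICM}/\tau\big)\to0.$$

The theorem holds along every sequence of distributions and kernels that satisfies the assumptions. It is therefore uniform over any class in which they hold uniformly. No eigenvalue gap is required.

**Corollary 3.1.** *Under the same assumptions, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_1(\delta)$, where $0<\alpha<1$.*

*(i) The test that rejects when $T_n>c_\alpha$ has asymptotic size $\alpha$. Its power is $1-F(c_\alpha;\delta+n\,\mathrm{ICM}/\tau)+o(1)$. In particular, it is consistent whenever $n\,\mathrm{ICM}\to\infty$.*

*(ii) The interval*
$$\mathcal C_n=\{c\ge0:\ \alpha/2\le F(T_n;\delta+nc/\hat\tau)\le1-\alpha/2\}$$
*covers $\mathrm{ICM}$ with probability tending to $1-\alpha$. All its points lie within $O_p\big(n^{-1}+\sqrt{\mathrm{ICM}/n}\big)$ of $\mathrm{ICM}$.*

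The choice of $\delta$ affects power but not validity. For $\delta=1$, the critical values at 10%, 5% and 1% are 5.22, 7.00 and 11.07. As with the interval for a classical noncentrality, $\mathcal C_n$ is empty when $T_n$ is unusually small.

### 3.3 Attainable $\chi^2$ limits

Now fix a kernel and a null distribution $P_o$ that satisfy the assumptions. Let $L^2_0$ be the mean-zero square-integrable functions under $P_o$. For $g\in L^2_0$, let $P_{n,g}$ be the law of $n$ iid observations with $P_o$-density proportional to $(1+g/(2\sqrt n))^2$. These are the usual $n^{-1/2}$ local alternatives.

By Le Cam's third lemma, $\sqrt n\,\hat m\overset d\to\mathcal N(\mathbb E[\xi g],\Sigma)$ under $P_{n,g}$. Contiguity preserves the consistency of $\hat\Sigma$ and $\hat\tau$. The transforms in Lemma 2.1 then give
$$T_n\overset d\to\chi^2_1\big(\delta+q(g)/\tau\big),\qquad q(g):=\|\mathbb E[\xi g]\|^2.\tag{9}$$
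Comparison with Theorem 3.1 shows that $n\,\mathrm{ICM}\to q(g)$ whenever the assumptions hold along $P_{n,g}$. Thus $q$ is the local ICM metric.

If $e_k$ is a unit eigenvector of $\Sigma$ with $\lambda_k>0$, put $g_k=\langle\xi,e_k\rangle/\sqrt{\lambda_k}$. For orthonormal $e_k$ these functions are orthonormal, and
$$q(g)=\sum_k\lambda_k(\mathbb E[gg_k])^2.$$
Because $K$ is omnibus, $q(g)=0$ forces $\mathbb E[Ug\mid Z]$ to lie in the span of $\mathbb E[\dot U\mid Z]$. Such a direction changes $\theta$ and is not a misspecification. By (9), the test has nontrivial local power in every other direction.

**Theorem 3.2.** *Let $S_n$ be any sequence of possibly randomized statistics, and let $\mathcal G$ be a linear subspace of $L_0^2$. Suppose that $S_n\overset d\to\chi^2_\nu(b(g))$ under $P_{n,g}$ for every $g\in\mathcal G$, for some $\nu\ge0$ and some function $b$.*

*(i) If $b(0)=0$, then $b$ vanishes on a subspace of codimension at most $\nu$ in $\mathcal G$. Hence, if $\mathcal G=L^2_0$ and $\operatorname{rank}\Sigma>\nu$, there is a $g$ with $q(g)>0$ under which $S_n$ has its null limit.*

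*(ii) If $\mathcal G=L^2_0$ and $b=\delta+q/\tau'$ with $\tau'\in(0,\infty)$, then $\tau'\ge\lambda_1$ and $\tau'(\nu+\delta)\ge\operatorname{tr}\Sigma$.*

*(iii) If in addition $\nu=1$ and $\tau'=\lambda_1$, then $\delta\ge\delta^*$.*

Part (i) places no restriction on the form of $S_n$. It applies to any choice of moments, regularization or randomization. Janssen (2000) showed that every test has nearly flat power outside finitely many directions. For central $\chi^2$ families the power is exactly flat, and $\nu$ bounds the number of directions.

Parts (ii) and (iii) show that our construction wastes little. For $\nu=1$, the best possible scale $\lambda_1$ is attainable if and only if $\delta\ge\delta^*$, and $T_n$ then attains it. For every $\delta$, (7) shows that $\tau$ is within a factor $2+1/\delta$ of the best scale.

**Remark 3.2.** Sample-splitting tests can be central $\chi^2$ under the null and still be omnibus at the $n^{-1/2}$ rate. This is compatible with Theorem 3.2, because their local limits are mixtures and not noncentral $\chi^2$ laws.

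### 3.4 A uniformly most powerful ICM test

Say that tests $\phi_n$ have *constant power on ICM spheres* if, for some function $\beta$,
$$\mathbb E_{n,g}\phi_n\to\beta(q(g))\quad\text{for all }g\in L_0^2.$$
Such a test treats alternatives alike when the chosen metric says they are equally far from the model. By (9), the test based on $T_n$ has this property.

If the nonzero $\lambda_k$ are all equal, rotational invariance identifies the best test in this class. Otherwise rotations do not preserve the metric, and that argument fails. A best test nevertheless exists. Let $Y_b$ have transform
$$\prod_k(1-w\lambda_k/\lambda_1)^{1/2}\,e^{-wb/2},\tag{10}$$
which is the law in Lemma 2.1(a) with $R=\Sigma/\lambda_1$ and $\|v\|^2=b$. Define
$$Y_n=Y\big(\sqrt{n/\hat\lambda_1}\,\hat m,\ \hat\Sigma/\hat\lambda_1\big).$$

**Theorem 3.3.**

*(i) If $\phi_n$ has constant power on ICM spheres, then there is a measurable $\zeta:[0,\infty)\to[0,1]$ such that $\beta(\lambda_1b)=\mathbb E\zeta(Y_b)$ for all $b\ge0$.*

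*(ii) The family $\{Y_b:b\ge0\}$ has a monotone likelihood ratio.*

*(iii) Fix $c\ge0$ and $0<\alpha<1$. Reject when $Y_n$ exceeds the $(1-\alpha)$-quantile of the law (10), evaluated at $\hat\lambda_k$ and $b=c/\hat\lambda_1$. This test has constant power on ICM spheres, with $\beta(c)=\alpha$. Among all such tests with $\beta(c)\le\alpha$, it has the largest local power at every $g$ with $q(g)>c$.*

The case $c=0$ is the specification test. Varying $c$ gives the most accurate lower confidence bounds for the metric within the class. If $\Sigma$ has exactly $\nu$ nonzero eigenvalues and they are equal, then $Y_b\sim\chi^2_\nu(b)$ and the theorem reduces to the result of Hsu and Wald.

When $\delta\ge\delta^*$, the limit of $T_n$ is the optimal statistic $Y_b$ plus the independent term $B$. Letting $s\to\infty$ in the transform of $B$ gives
$$\mathbb P(B=0)=e^{-\delta/2}\prod_{k\ge2}(1-\lambda_k/\lambda_1)^{-1/2}.\tag{11}$$

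### 3.5 Power comparison with the bootstrap-based ICM test

Jiang and Tsyawo (2022, Theorem 3.3) give the approximate Bahadur slope $\mathrm{ICM}/\lambda_1$ for the bootstrap-based ICM test. Under a fixed alternative, $T_n/n\overset p\to\mathrm{ICM}/\tau$, and $-2\log(1-F(t;\delta))\sim t$ as $t\to\infty$. The approximate slope of $T_n$ is therefore $\mathrm{ICM}/\tau$. This has the same form $\mathrm{ICM}/\lambda_1$ once $\delta\ge\delta^*$.

The type II errors behave differently. Against $tg_k$ with $t\to\infty$, the limiting type II error of the bootstrap test is at most $e^{-t^2/2+O(t)}$. That of $T_n$ is $e^{-q(tg_k)/(2\tau)+O(t)}$, which is larger when $\lambda_k<\tau$. This loss is forced as soon as a test has constant power on a *single* sphere.

**Theorem 3.4.** *Let $c>0$ and $0<\alpha<1$. Suppose that $\mathbb E_{n,g}\phi_n\to\alpha$ whenever $q(g)=c$. Then, for every $g$ with $\mathbb E[gg_1]=0$ and $q(g)\ge c$,*
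$$\liminf_n\mathbb E_{n,g}(1-\phi_n)\ge(1-\alpha)\exp\Big\{-\frac{q(g)-c}{2\lambda_1}\Big\}.$$
*If $0<\lambda_k<\lambda_1$ for some $k$, there is consequently no constant $M$ such that $\phi_n=1$ whenever $n\|\hat m\|^2>M$.*

So, unless the spectrum is flat, an exact test of $n\,\mathrm{ICM}=c$ cannot be obtained by comparing the usual statistic with a bounded critical value. Such a test must randomize or have an unbounded acceptance region. When $\delta\ge\delta^*$, the test based on $T_n$ attains the exponent in Theorem 3.4.

## 4 Numerical Illustration

Consider mean independence with $Z$ uniform on $[0,1]$, conditional variance $\sigma^2$, and the kernel $K(z,z')=1-\max(z,z')$. This is the Cramér–von Mises case, with $\lambda_k=\sigma^2/(k\pi)^2$. The figures below are computed from the limit laws.

Here $\delta^*=\sum_{k\ge2}(k^2-1)^{-1}=3/4$. Taking $\delta=3/4$, the local limit of $T_n$ is
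$$\chi_1^2\Big(\frac34+\frac{\pi^2q}{\sigma^2}\Big),$$
and the 5% critical value is 6.32.

Since $\prod_{k\ge2}(1-k^{-2})=1/2$, formula (11) gives $\mathbb P(B=0)=\sqrt2\,e^{-3/8}\approx0.972$. The $\chi^2$ law is thus within about $0.028$ in total variation of the law of the optimal statistic, under every local alternative.

At the 5% level, the test reaches 80% power in *every* direction at $q\approx10.5\lambda_1$. No test of that level reaches 80% power against both $tg_1$ and $-tg_1$ before $q\approx7.85\lambda_1$, which is the two-sided Neyman–Pearson bound. In the worst direction, the $\chi^2$-test therefore needs at most about 34% more observations than any competitor.

## 5 Conclusion

An omnibus ICM statistic can have a full noncentral $\chi^2$ theory, provided its null law is allowed to be noncentral. When the covariance operator has infinite rank, that allowance is also necessary. The resulting test has tabulated critical values, power at the $n^{-1/2}$ rate in every direction, and an asymptotically exact confidence interval for the metric. The same construction gives the most powerful test whose local power depends only on the metric.

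The restriction to such tests has a price. Under a fixed alternative, $\mathcal C_n$ corresponds to the asymptotic variance $4\tau\,\mathrm{ICM}$, while the delta method gives $4\langle m,\Sigma m\rangle$, which may be smaller. We have not studied finite-sample accuracy. Dependent data, and values of $\delta$ that grow with the effective rank of $\Sigma$, are natural next steps.

## References

Antoine, B., and Lavergne, P. (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Bei, X., and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Bierens, H. J., and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. *Econometrica*, 65, 1129–1151.

Delgado, M. A., and Raiola, A. (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.

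Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

Graczyk, P., Małecki, J., and Mayerhofer, E. (2018). A characterization of Wishart processes and Wishart distributions. *Stochastic Processes and their Applications*, 128, 1386–1404.

Hsu, P. L. (1941). Analysis of variance from the power function standpoint. *Biometrika*, 32, 62–69.

Hudson, A. (2023). Nonparametric inference on non-negative dissimilarity measures at the boundary of the parameter space. arXiv:2306.07492.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Annals of Statistics*, 28, 239–253.

Jiang, F., and Tsyawo, E. S. (2022). A consistent ICM-based $\chi^2$ specification test. arXiv:2208.13370, revised version.

Jones, M. C., and Marchand, É. (2021). A (non-central) chi-squared mixture of non-central chi-squareds is (non-central) chi-squared and related results, corollaries and applications. *Stat*, 10, e398.

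Khmaladze, E. V., and Koul, H. L. (2004). Martingale transforms goodness-of-fit tests in regression models. *Annals of Statistics*, 32, 995–1034.

Kim, I., and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30, 683–711.

Li, Y., and Song, X. (2025). A powerful chi-square specification test with support vectors. Preprint.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Lou, M., Bresler, G., and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. *Econometrica*, 53, 1047–1070.

Schennach, S. M., and Wilhelm, D. (2017). A simple parametric model selection test. *Journal of the American Statistical Association*, 112, 1663–1674.

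Siegel, A. F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*, 66, 381–386.

Steutel, F. W., and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

Stute, W. (1997). Nonparametric model checks for regression. *Annals of Statistics*, 25, 613–641.

Stute, W., Thies, S., and Zhu, L.-X. (1998). Model checks for regression: an innovation process approach. *Annals of Statistics*, 26, 1916–1934.

Tauchen, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. *Journal of Econometrics*, 30, 415–443.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Transactions of the American Mathematical Society*, 54, 426–482.

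Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Yamazato, M. (1982). On strongly unimodal infinitely divisible distributions. *Annals of Probability*, 10, 589–601.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75, 263–289.

# Supplementary Material

## S.1 Supporting Lemmata

**Lemma S.1.** *Under Assumptions 3.1–3.4, $\mathbb E\|\xi\|^4$ is bounded. With $W_n=\sqrt n\,\mathbb E_n\xi$,*
$$\sqrt n(\hat m-m)=W_n+o_p(1),\qquad\|\hat\Sigma-\Sigma\|+|\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma|=o_p(1),\qquad\hat\tau/\tau\overset p\to1.$$

*Proof.* The moment bound follows from $\|K_Z\|^2=K(Z,Z)$ and Assumptions 3.2–3.3. Taylor's formula gives
$$\hat m=\mathbb E_n[UK_Z]+\mathbb E_n[K_Z\dot U^\top](\hat\theta-\theta_o)+O_p(n^{-1}).$$
The mean squared error of $\mathbb E_n[K_Z\dot U^\top]$ as an estimator of $J$ is at most $C/n$. This proves the first expansion.

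The same bounds give $\mathbb E_n\|\hat\xi-\xi\|^2=o_p(1)$. By Cauchy–Schwarz, $\hat\Sigma-\mathbb E_n[\xi\otimes\xi]$ is $o_p(1)$ in trace norm. The mean squared Hilbert–Schmidt error of $\mathbb E_n[\xi\otimes\xi]$ and the variance of its trace are both at most $\mathbb E\|\xi\|^4/n$. This proves the second claim.

Let $h$ be twice continuously differentiable on an interval $[0,a]$ containing both spectra, with $h(0)=0$. The derivative of $h(x)-h'(0)x$ is bounded by $\|h''\|_\infty x$. Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\|\hat\Sigma-\Sigma\|$ therefore gives
$$\Big|\sum_kh(\hat\lambda_k)-\sum_kh(\lambda_k)\Big|\le|h'(0)|\,|\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma|+\|h''\|_\infty(\operatorname{tr}\hat\Sigma+\operatorname{tr}\Sigma)\|\hat\Sigma-\Sigma\|.\tag{S.1}$$

By (7), $\tau$ is bounded above and away from zero, so we may rescale the kernel to make $\tau=1$. Put $f(t;\Sigma)=\sum_{k\ge2}\lambda_k/(t-\lambda_k)$. For $t\ge\tau(\Sigma)$ we have $f(t;\Sigma)\le\delta\,\tau(\Sigma)/t$, and likewise for $\hat\Sigma$. Fix a small $\epsilon>0$. The following statements hold with probability tending to one.

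At $t=1+2\epsilon$, we have $\hat\lambda_1\le1+\epsilon$. Then (S.1) gives $f(t;\hat\Sigma)\le\delta/(1+2\epsilon)+o_p(1)<\delta$. Hence $\hat\tau\le1+2\epsilon$.

If $\hat\tau\le1-2\epsilon$, then $\lambda_1\le1-3\epsilon/2$. At $t=1-\epsilon$, (S.1) then gives $f(t;\Sigma)\le\delta(1-2\epsilon)/(1-\epsilon)+o_p(1)<\delta$. This contradicts $\tau=1$. ∎

**Lemma S.2.** *Let $h_1,\dots,h_d$ be orthonormal in $L^2_0$, let $g_\mu=\sum_j\mu_jh_j$, and let $G\sim\mathcal N(\mu,I_d)$.*

*(a) If $S_n$ is tight under $P_o$, then every subsequence has a further subsequence along which $S_n$ converges in law under every $P_{n,g_\mu}$. The limits are the laws of a single randomized statistic of $G$.*

*(b) For measurable $\psi:\mathbb R^d\to[0,1]$, the function $\Psi(\mu)=\mathbb E_\mu\psi(G)$ extends to an entire function on $\mathbb C^d$. For real vectors $\mu$ and $y$,*
$$|\Psi(\mu+\mathrm iy)|\le e^{\|y\|^2/2}\,\Psi(\mu).\tag{S.2}$$

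*Proof.* Part (a) is the usual representation argument (van der Vaart, 1998, Theorem 7.10). Put $\Delta_n=\sqrt n\,\mathbb E_n(h_1,\dots,h_d)^\top$. The log-likelihood ratio is $\mu^\top\Delta_n-\|\mu\|^2/2+o_p(1)$. Along a subsequence, $(S_n,\Delta_n)\overset d\to(S,\Delta)$ under $P_o$. By Le Cam's third lemma, the conditional law of $S$ given $\Delta$ is the required randomization.

For (b), the Gaussian integral converges locally uniformly for complex means. The Gaussian density with mean $\mu+\mathrm iy$ has modulus $e^{\|y\|^2/2}$ times the density with mean $\mu$. ∎

Applied to tests, part (a) shows that limiting power functions have the form $\mathbb E_\mu\psi(G)$.

## S.2 Proofs of results in the main text

### S.2.1 Proof of Lemma 2.2

For sufficiency, take $Y(R^{1/2}(G-\mu_0),R)$ and add an independent variable with transform $A$. Lemma 2.1(a) gives the required law.

For necessity, let $S$ be such a statistic. For $s>0$, put $\psi_s(x)=\mathbb E[e^{-sS/2}\mid G=x]$.

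*Step 1: $b$ is quadratic.* By Lemma S.2(b), the function
$$\Psi_w(\mu)=(1-w)^{-\nu/2}\,\mathbb E_\mu\psi_s(G)$$
is entire for each $w\in(0,1)$. It equals $e^{-wb(\mu)/2}$ on $\mathbb R^d$. Hence $\Psi_w=(\Psi_{w/j})^j$ on $\mathbb C^d$ for every integer $j\ge1$. A zero of $\Psi_w$ would have infinite order, which is impossible.

Thus $\Psi_w$ has an entire logarithm, and $b$ extends to an entire function. By (S.2),
$$-\operatorname{Re}b(\mu+\mathrm iy)\le\frac{\|y\|^2-\nu\log(1-w)}w.\tag{S.3}$$
The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $b$ is a polynomial of degree at most two. Since $b\ge0$ on $\mathbb R^d$, it has the form in (a) with $\delta\ge0$ and $R\succeq0$. Take $\mu=\mu_0$ in (S.3), let $\|y\|\to\infty$, and then let $w\uparrow1$. This gives $R\preceq I$.

*Step 2: $A$ is a transform.* Put $V(x)=R^{1/2}(x-\mu_0)$. By Lemma 2.1(a), the bounded functions
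$$\psi_s(x)\qquad\text{and}\qquad A(s)\exp\big\{-\tfrac w2\langle V(x),(I-wR)^{-1}V(x)\rangle\big\}$$
have the same mean under every $\mathcal N(\mu,I_d)$. By completeness they agree almost everywhere. Both are continuous in $s$, so one null set serves for all $s>0$.

Let $x\to\mu_0$ outside this set. Then $A$ is a pointwise limit of transforms, and $A(0+)=1$. The continuity theorem gives (b).

*Step 3: consequences.* A transform is nonincreasing in $s$, and hence in $w$. Differentiating $\log A$ in $w$ gives (6).

Now let $\delta=0$ and $p=\operatorname{rank}R$. Then
$$A(s)=(1+s)^{(p-\nu)/2}\prod_{k=1}^p\big(1+(1-r_k)s\big)^{-1/2}.$$
If $p\le\nu$, this is a product of gamma transforms.

Suppose instead that $p>\nu$ and that $A$ is a transform. The formula is analytic for $\operatorname{Re}s>-1$. The abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b). The formula therefore represents the transform on $(-1,0)$, where any transform is at least one. But $A(s)\to0$ as $s\downarrow-1$, which is a contradiction. ∎

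### S.2.2 Proof of Theorem 3.1 and Corollary 3.1

Rescale the kernel so that $\tau=1$. This leaves $T_n$ unchanged. Put
$$v=\sqrt n\,m,\qquad\hat v=v/\sqrt{\hat\tau},\qquad\hat V=\sqrt{n/\hat\tau}\,\hat m,\qquad\hat R=\hat\Sigma/\hat\tau.$$
By (4), the conditional transform of $T_n$ given the data is $\mathcal L_s(\hat V,\hat R)$, where
$$\mathcal L_s(x,R)=A_R(s)\,e^{-\langle x,Q_Rx\rangle/2},\qquad Q_R=w(I-wR)^{-1}=s\big(I+s(I-R)\big)^{-1}.$$
Here $A_R$ is the function $A$ of Lemma 2.2 with $\nu=1$. By a subsequence argument, it suffices to treat two cases.

*Case 1: $\|v\|^2\to b<\infty$.* Fix $s>0$. Then $0\le\mathcal L_s\le1$ and $0\preceq Q_R\preceq sI$. Apply Lemma S.1, together with (S.1) for $h(r)=\log(1-wr)$. This gives
$$\mathcal L_s(\hat V,\hat R)-\mathcal L_s(v+W_n,\Sigma)=o_p(1).$$

The third derivative of $x\mapsto\mathcal L_s(x,\Sigma)$ is bounded by an absolute constant times $s^{3/2}$, in any Hilbert space. Replace the $\xi_i$ in $W_n$ one at a time by independent $\mathcal N(0,\Sigma)$ vectors. The first two Taylor terms cancel in expectation. The total change in $\mathbb E\mathcal L_s(v+W_n,\Sigma)$ is therefore at most a constant times
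$$n^{-1/2}\big(\mathbb E\|\xi\|^3+(\operatorname{tr}\Sigma)^{3/2}\big)\to0.$$
By Lemma 2.1(b), the Gaussian expectation is the transform of $\chi^2_1(\delta+\|v\|^2)$. Hence $T_n\overset d\to\chi^2_1(\delta+b)$. Since $\|\hat v\|^2\overset p\to b$ and $F$ is continuous, both claims follow.

*Case 2: $\|v\|\to\infty$.* Put $u=v/\|v\|$. Along a further subsequence, $\langle u,\Sigma u\rangle\to\omega\in[0,1]$. Lemma S.1 and Lyapunov's theorem give
$$\frac{\|\hat V\|^2-\|\hat v\|^2}{2\|v\|}=\langle u,W_n\rangle+o_p(1)\overset d\to\mathcal N(0,\omega).$$
If $\omega=0$, Chebyshev's inequality gives the same conclusion.

Take $s=-\mathrm it/\|v\|$ with $t$ real. The conditional characteristic function of $(T_n-\|\hat V\|^2)/(2\|v\|)$ at $t$ is
$$e^{s\|\hat V\|^2/2}\mathcal L_s(\hat V,\hat R)=A_{\hat R}(s)\exp\Big\{\frac{s^2}2\langle\hat V,(I-\hat R)\hat V\rangle+O\big(|s|^3\|\hat V\|^2\big)\Big\}.$$
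The variable with transform $A_{\hat R}$ has mean at most $1+\delta$, so $A_{\hat R}(s)\to1$. Also, $\hat V/\|v\|-u\overset p\to0$. The conditional characteristic function thus converges in probability to $e^{-t^2(1-\omega)/2}$.

The two limiting variances add up to one, so
$$\frac{T_n-\|\hat v\|^2}{2\|v\|}\overset d\to\mathcal N(0,1).$$
It follows that $\sqrt{T_n}-(\delta+\|\hat v\|^2)^{1/2}\overset d\to\mathcal N(0,1)$. The formula for $F$ gives the first claim. In the second claim, both terms tend to zero.

*The corollary.* Part (i) and the coverage statement follow directly from the theorem. The set $\mathcal C_n$ is an interval because $F(t;b)$ is decreasing in $b$. For the distance bound, use
$$2\Phi(\sqrt t-\sqrt b)-1\le F(t;b)\le\Phi(\sqrt t-\sqrt b).$$
These inequalities show that $(\delta+nc/\hat\tau)^{1/2}-\sqrt{T_n}$ is bounded uniformly over $c\in\mathcal C_n$. By the theorem, the same difference is $O_p(1)$ at $c=\mathrm{ICM}$. Subtracting the two and passing to squares gives the stated rate. ∎

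### S.2.3 Proof of Theorem 3.2

By Lemma S.2(a), Lemma 2.2 applies on every finite-dimensional subspace of $\mathcal G$.

(i) If $b(0)=0$, then on each such subspace $\delta=0$ and we may take $\mu_0=0$. Thus $b$ is a nonnegative quadratic form on $\mathcal G$, and its rank is at most $\nu$ on each finite-dimensional subspace. Its zero set is a linear subspace.

If the codimension of the zero set exceeded $\nu$, then $b$ would be positive definite on some finite-dimensional subspace of dimension greater than $\nu$. This contradicts the rank bound. For the last statement, the span of $g_1,\dots,g_{\lfloor\nu\rfloor+1}$ must contain a nonzero $g$ with $b(g)=0$. The form $q$ is positive definite on this span.

(ii) On the span of $g_1,\dots,g_d$, Lemma 2.2 applies with $r_k=\lambda_k/\tau'$. Hence $\lambda_1\le\tau'$. Inequality (6) at $w=0$ gives $\sum_{k\le d}\lambda_k\le\tau'(\nu+\delta)$. Let $d$ increase to the rank of $\Sigma$.

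(iii) Here $r_1=1$, so the first term on the left of (6) cancels $\nu/(1-w)$. Let $w\uparrow1$, and then let $d$ increase. ∎

### S.2.4 Proof of Theorem 3.3

Put $r_k=\lambda_k/\lambda_1$ and $\rho_k=r_k/(1-r_k)\in(0,\infty]$. By (5), $Y_b/2$ is infinitely divisible, with no drift and with Lévy density
$$e^{-y}\Big[\frac b2+\sum_k\frac{1-e^{-\rho_ky}}{2y}\Big].\tag{S.4}$$
In particular, (10) remains valid for $\operatorname{Re}s>-1$. Because $r_1=1$, $Y_b$ has an independent $\chi^2_1$ summand and a positive density on $(0,\infty)$. Let $Y_b^{(d)}$ be defined in the same way from $r_1,\dots,r_d$ only.

**(i)** Fix a finite $d\le\operatorname{rank}\Sigma$, and write $\bar\beta(b)=\beta(\lambda_1b)$. Lemma S.2(a) gives a function $\psi:\mathbb R^d\to[0,1]$ with
$$\mathbb E_\mu\psi(G)=\bar\beta\Big(\sum_{k\le d}r_k\mu_k^2\Big).$$
On the first axis, $\mu_1\mapsto\bar\beta(\mu_1^2)$ is even and entire. Hence $\bar\beta$ is entire, and (S.2) gives $|\bar\beta(b)|\le e^{|b|/2}$ for complex $b$.

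Fix $a\in(0,1)$. Define $\psi_a(x)=\mathbb E\psi(ax+\sqrt{1-a^2}\,G_0)$, where $G_0\sim\mathcal N(0,I_d)$. This function is continuous, takes values in $[0,1]$, and satisfies
$$\mathbb E_\mu\psi_a(G)=\bar\beta\Big(a^2\sum_{k\le d}r_k\mu_k^2\Big).$$

Expand $\bar\beta(a^2b)=\sum_j\kappa_j(-b/2)^j/j!$. Cauchy's estimates give $\limsup_j|\kappa_j|^{1/j}\le a^2$. The series $\gamma(w)=(2\pi\mathrm i)^{-1}\sum_j\kappa_jw^{-j-1}$ therefore converges uniformly on the circle $|w|=a$, and
$$\bar\beta(a^2b)=\oint_{|w|=a}e^{-wb/2}\gamma(w)\,dw.\tag{S.5}$$

For $|w|<1$, define
$$\Lambda_w(x)=\prod_{k\le d}(1-wr_k)^{-1/2}\exp\Big\{-\frac{wr_kx_k^2}{2(1-wr_k)}\Big\}.$$
Since $\operatorname{Re}(1-wr_k)^{-1}>1/2$, we have $|\Lambda_w(x)|\le C_ae^{\|x\|^2/4}$ for $|w|\le a$. The Gaussian integral in Lemma 2.1, continued analytically in $w$, gives
$$\mathbb E_\mu\Lambda_w(G)=\exp\Big\{-\frac w2\sum_{k\le d}r_k\mu_k^2\Big\}.$$
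By (S.5) and Fubini's theorem, $\psi_a$ and $\oint\Lambda_w\gamma(w)\,dw$ have the same mean under every $\mathcal N(\mu,I_d)$. Both are continuous, so by completeness they agree *everywhere*.

Now restrict to the first axis. With $s=w/(1-w)$, define
$$\zeta_{d,a}(y):=\psi_a(\sqrt y,0,\dots,0)=\oint_{|w|=a}\prod_{k\le d}(1-wr_k)^{-1/2}\,e^{-sy/2}\,\gamma(w)\,dw.$$
The first expression shows that $0\le\zeta_{d,a}\le1$. On the circle, $\operatorname{Re}s>-1/2$. We may therefore take expectations under the integral and use (10). The products cancel, and (S.5) gives
$$\mathbb E\,\zeta_{d,a}(Y_b^{(d)})=\bar\beta(a^2b)\qquad\text{for all }b\ge0.$$

Finally, let $a\uparrow1$ and let $d$ increase to the rank of $\Sigma$. For large $d$, $Y_b$ is $Y_b^{(d)}$ plus an independent compound Poisson variable with rate $-\frac12\sum_{k>d}\log(1-r_k)\to0$. Hence the two laws converge in total variation, and $\mathbb E\zeta_{d,a}(Y_b)\to\bar\beta(b)$. Every $Y_b$ has a density, so any weak-$*$ limit point $\zeta$ of the $\zeta_{d,a}$ in $L^\infty[0,\infty)$ has the required properties.

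**(ii)** We use the following theorem of Yamazato (1982); see also Steutel and van Harn (2004, Section III.10).

> Let a law on $[0,\infty)$ be infinitely divisible with Lévy density $\kappa(y)/y$. If $\kappa$ is log-concave on $(0,\infty)$ and $\kappa(0+)\ge1$, then the law has a log-concave density.

Let $f_j$ be the density of $Y_0/2$ plus $j$ independent standard exponentials. For $j=1$, (S.4) gives
$$\kappa(y)=e^{-y}\Big[1+\frac12\sum_k(1-e^{-\rho_ky})\Big].$$
The bracket is finite, concave and at least $3/2$. Hence $f_1$ is log-concave. Convolution preserves log-concavity, so every $f_j$ with $j\ge1$ is log-concave.

Since $f_{j+1}'=f_j-f_{j+1}$, the ratio
$$f_j/f_{j+1}=1+(\log f_{j+1})'$$
is nonincreasing for every $j\ge0$. Thus $f_j/f_i$ is nondecreasing whenever $i<j$.

The density of $Y_b/2$ is $p_b=\sum_j\pi_b(j)f_j$, where $\pi_b$ is the Poisson$(b/2)$ mass function. For $b<b'$ and $y<y'$,
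$$p_b(y)p_{b'}(y')-p_b(y')p_{b'}(y)=\sum_{i<j}\big[\pi_b(i)\pi_{b'}(j)-\pi_b(j)\pi_{b'}(i)\big]\big[f_i(y)f_j(y')-f_i(y')f_j(y)\big].$$
Both brackets are nonnegative, which proves (ii).

**(iii)** Under $P_{n,g}$, (4) and Lemma 2.1(a) give $Y_n\overset d\to Y_{q(g)/\lambda_1}$. By (S.1), the estimated version of (10) converges in probability for each $s>0$. The limit law has a positive density, so the estimated quantile converges as well.

The local power is therefore that of the size-$\alpha$ upper-tail test in the family $\{Y_b\}$. By (i), the local power of any competitor is that of some test $\zeta(Y_b)$ whose size at $b=c/\lambda_1$ is at most $\alpha$. The conclusion follows from (ii) and the Neyman–Pearson lemma. ∎

### S.2.5 Proof of Theorem 3.4

Pass to a subsequence that attains the lower limit. Apply Lemma S.2 to the orthonormal pair $(g_1,g/\|g\|)$ and to $1-\phi_n$. The limiting acceptance probability $\Psi(\mu_1,\mu_2)$ is entire and satisfies (S.2).

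On this plane, $q=\lambda_1\mu_1^2+\lambda\mu_2^2$ with $\lambda=q(g)/\|g\|^2>0$. By hypothesis,
$$\Psi\big(\sqrt{c/\lambda_1}\,\sin z,\ \sqrt{c/\lambda}\,\cos z\big)=1-\alpha$$
for all real $z$, and hence for all complex $z$. Take $z=\mathrm i\eta$ with $\eta\ge0$ and $\cosh^2\eta=q(g)/c$. Then (S.2) gives
$$1-\alpha=\Psi\Big(\mathrm i\sqrt{(q(g)-c)/\lambda_1},\ \|g\|\Big)\le\exp\Big\{\frac{q(g)-c}{2\lambda_1}\Big\}\,\Psi(0,\|g\|).$$
This is the first claim.

For the second claim, take $g=tg_k$. Then $\langle\sqrt n\,\hat m,e_k\rangle\overset d\to\mathcal N(t\sqrt{\lambda_k},\lambda_k)$. If $\phi_n=1$ whenever $n\|\hat m\|^2>M$, the limiting type II error is at most
$$\Phi\big(\sqrt{M/\lambda_k}-t\big)=e^{-t^2/2+O(t)}.$$
For large $t$, the first claim bounds it below by $(1-\alpha)e^{-t^2\lambda_k/(2\lambda_1)}$. Since $\lambda_k<\lambda_1$, the two bounds are incompatible as $t\to\infty$. ∎
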